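# Time-Entanglement QKD with a Shaped Source: Pulse Trains and Bounds on the Secret Key Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-entanglement quantum key distribution (QKD), Alice and Bob observe the emission time of a photon pair through independent Gaussian detector jitters. When Eve hears only the public discussion, the secret key rate is the mutual information between the two observations. Boutros and Soljanin computed this rate for an emission time that is uniform over the frame. This paper optimizes the emission law. For equal jitters $\sigma$ and long frames, pulses spaced by $4\sigma$ gain more than $0.217$ bit per photon pair. No law gains more than $e/16$ nat, which is less than $0.246$ bit. For equal jitters and any frame length, every optimal law consists of finitely many pulses. We also obtain sharp asymptotics for two long-frame extensions. When the ratio $\lambda$ of the jitters grows, the optimal law cancels the jitter of the better detector up to a loss of $\exp(-(\pi/\sqrt2+o(1))\lambda)$, and a periodic train attains this exponent. When $n$ frames are shaped jointly under equal jitters, the optimal total gain is $\frac n2\log 2-\sqrt{n/\pi}+\mathcal O(1)$ nats.

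## I. Introduction

Time-entanglement QKD (TE-QKD) draws several key bits from one photon pair by recording when the pair arrives within a time frame [1]–[3]. Detector jitter limits the number of these bits. In the model of Boutros and Soljanin [1], a pair is emitted at a time $U$ in a frame of length $N$. Alice and Bob record $U+Z_1$ and $U+Z_2$, where $Z_1,Z_2$ are independent $\mathcal N(0,\sigma^2)$ variables. For uniform $U$, the maximal secrecy rate at high signal-to-noise ratio (SNR) is $\log\big(N/(\sigma\sqrt{4\pi e})\big)+o(1)$ [1, Cor. 2]. No binning scheme or reconciliation code can exceed it.

The law of $U$, however, is a design parameter. If pairs form a Poisson process, then in a frame with one pair the law of $U$ is proportional to the pump intensity. Redistributing this intensity within the frame leaves the number of single-pair frames unchanged. We therefore ask which emission law gives the most key.

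The uniform law is the natural guess, since it is asymptotically optimal for an amplitude-limited Gaussian channel. Here both observations are noisy, and the guess is wrong. A pulse train lets each party remove part of the jitter while the observed times remain close to uniform. We compute the resulting gain and prove that no other law does much better.

Pulsed sources of entangled photons are well established [4], and Brougham et al. [5] computed the information carried by time-binned photons. Bergmayr-Mann, Murta, and Huber [6] optimize the bin size and dimension. They point out that assuming photons centered in their bins gives smaller jitter errors than averaging over the bin. Detector downtime is treated in [2], and the diversity of coded reconciliation in [7]. Chou, Draper, and Sayeed [8] optimize a publicly known signal that excites a source of common randomness. We know of no earlier optimization of the TE-QKD rate over all emission laws.

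Several ideas come from elsewhere. Abbe and Zheng [9] showed that perturbing the maximum-entropy input can increase a difference of Gaussian-noise entropies. Our upper bound rests on the log-convexity of Fisher information, due to Ledoux, Nair, and Wang [10]. The discreteness proof starts from the analyticity argument of Smith [11]. The first-order gain of half a bit for long blocks is what the known behavior of good Gaussian codes suggests [12], [13], and the construction is a random constellation as in [14]. Our contribution for blocks is the second-order term with its converse.

Sec. II fixes notation and lists the results. Sec. III reduces the long-frame problem to periodic sources. Sec. IV computes the rates of pulse trains, and Sec. V treats arbitrary sources. Secs. VI and VII cover unequal detectors and joint shaping.

## II. Notation and Main Contributions

Logarithms are natural, and rates are in nats unless stated otherwise. We write $h$ for differential entropy, $H$ for discrete entropy, $H_2$ for the binary entropy function, and $Q$ for the Gaussian tail function. The vector $W_t\sim\mathcal N(0,tI_n)$ has density $\phi_t$. The average of a periodic function $f$ over one period is $\langle f\rangle$.

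As in [1], Eve has no observation correlated with the arrival times. She knows the emission law and hears the public discussion. A *gain* is the increase in rate over the uniform source, in the limit $N/\sigma\to\infty$. The first four results concern one frame and equal jitters.

- We give the exact gain of a periodic pulse train. It exceeds $0.1507$ nat at spacing $4\sigma$, see Theorem 1.
- With one pulse per bin of width $4.5\sigma$, hard decisions on both sides already give a positive gain, see Proposition 2.
- No source gains more than $e/16<0.1699$ nat, see Theorem 2. The $4\sigma$ train is thus within $0.028$ bit of the optimum.
- At every SNR, optimal sources exist and have finite support, see Theorem 3.
- For one frame and a growing ratio of jitters, we find the exact exponent of the residual loss, see Theorem 4.
- For $n$ jointly shaped frames and equal jitters, we find the optimal gain up to an additive constant, see Theorem 5.

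## III. Channel Model with a Shaped Source

### A. The model

We take Alice's jitter $\sigma$ as the unit of time. The frame then has length $A=N/\sigma$, and $A^2$ is the normalized SNR of [1]. Bob's jitter has standard deviation $\lambda\ge1$. Put
$$T=\lambda^2,\qquad s=\frac{T}{1+T}.$$
For a block of $n$ frames with one pair each, the emission times form a vector $U$ with law $P$ on $[0,A]^n$. The detected times are
$$\tilde X=U+Z_1,\qquad \tilde Y=U+Z_2,$$
where $U$, $Z_1\sim\mathcal N(0,I_n)$, and $Z_2\sim\mathcal N(0,TI_n)$ are independent.

Let $\mathcal V$ be the event that both vectors lie in $[0,A[^n$. Let $(X,Y)$ have the law of $(\tilde X,\tilde Y)$ given $\mathcal V$. The secrecy rate and its supremum are
$$R(P)=I(X;Y),\qquad C_n(A)=\sup_P R(P).$$
The model of [1] is the case $n=1$, $\lambda=1$, with $P$ uniform.

We also use $\tilde R(P)=I(\tilde X;\tilde Y)$ and $h_t=h(U+W_t)$. The vectors $(T\tilde X+\tilde Y)/(1+T)$ and $\tilde X-\tilde Y$ are independent. The first has the law of $U+W_s$, and the change of variables has unit Jacobian. Hence
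$$\tilde R(P)=h_1+h_T-h_s-\tfrac n2\log\big(2\pi e(1+T)\big).\tag{1}$$

**Lemma 1.** *If $A\ge2$ and $\eta=\mathbb P(\mathcal V^c)\le\frac12$, then $|R(P)-\tilde R(P)|\le C\eta\log(A/\eta)$, where $C$ depends only on $n$ and $\lambda$.*

*Proof.* Let $V$ be any of $\tilde X$, $\tilde Y$, $(\tilde X,\tilde Y)$. Its density is at most $1$ and its second moment is $\mathcal O(A^2)$. Conditioning on an event of probability $q$ multiplies both bounds by at most $1/q$. The entropy given that event therefore lies between $\log q$ and $C\log(A/q)$. Moreover,
$$0\le h(V)-(1-\eta)h(V|\mathcal V)-\eta\, h(V|\mathcal V^c)\le H_2(\eta).$$
Thus $h(V)-h(V|\mathcal V)=\mathcal O(\eta\log(A/\eta))$ for all three choices of $V$. ∎

We will repeatedly use that an integer vector $L$ with $\mathbb E|L|\to0$ has $H(L)\to0$. For uniform $P$, this fact and
$$n\log A\le h_t\le n\log A+H\big(\lfloor (U+W_t)/A\rfloor\big)$$
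give $h_t=n\log A+o(1)$ as $A\to\infty$. Since $\eta=\mathcal O(1/A)$, the uniform source has rate $nR_0+o(1)$, where
$$R_0=\log\frac{A}{\sqrt{2\pi e(1+T)}}.$$

### B. Periodic sources

A *periodic source* is a probability law $\mu$ on a torus $\mathbb R^n/\ell\mathbb Z^n$, for some $\ell>0$. Let $U\sim\mu$ and $X_t=(U+W_t)\bmod\ell$. Let $\rho_t$ be the density of $X_t$ relative to the uniform law. It is smooth and positive, and $\partial_t\rho_t=\frac12\nabla^2\rho_t$. Define
$$D(t)=\langle\rho_t\log\rho_t\rangle,\qquad J(t)=\langle\rho_t|\nabla\log\rho_t|^2\rangle,\qquad M(t)=\mathbb E\big|W_t-\mathbb E[W_t|X_t]\big|^2 .$$
Differentiating the Gaussian kernel gives $\mathbb E[W_t|X_t]=-t\nabla\log\rho_t(X_t)$. Together with de Bruijn's identity, this yields
$$D(t)=\tfrac12\int_t^\infty J(\tau)\,d\tau,\qquad J(t)=\frac nt-\frac{M(t)}{t^2}\le\frac nt.\tag{2}$$
The function $M$ is nondecreasing, because revealing an independent increment of the noise can only lower the estimation error. Set
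$$G(\mu)=D(s)-D(1)-D(T),\qquad g_n(\lambda)=\sup_{\ell,\mu}G(\mu).$$
By (2), the *loss* $\Lambda(\mu)=\frac n2\log(1+1/T)-G(\mu)$ equals $D(T)+\frac12\int_s^1M(t)t^{-2}dt$. Consequently,
$$D(T)+\frac{M(s)}{2T}\ \le\ \Lambda(\mu)\ \le\ D(T)+\frac{M(1)}{2T}.\tag{3}$$
In particular $0\le g_n(\lambda)\le\frac n2\log(1+1/T)$. The upper limit is the gain that a jitter-free detector at Alice's side would give the uniform source.

**Proposition 1.** *Fix $n$ and $\lambda$, and let $A\to\infty$. Repeating a periodic source $\mu$ across the frame, with margins $\sqrt A$, achieves the rate $nR_0+G(\mu)+o(1)$. Furthermore,*
$$C_n(A)=nR_0+g_n(\lambda)+o(1).$$

*Proof.* Put $r=\sqrt A$. By Lemma 1, $R-\tilde R\to0$ uniformly over laws supported on $[r,A-r]^n$.

*Achievability.* Let $m=\lfloor(A-2r)/\ell\rfloor$. Take $U=r\mathbf 1+U_0+\ell K$, where $U_0\sim\mu$ lies in $[0,\ell[^n$ and $K$ is independent and uniform on $\{0,\dots,m-1\}^n$. Write $U_0+W_t=X_t+\ell L$ with $L\in\mathbb Z^n$. Then
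$$h_t=n\log\ell-D(t)+H(K+L|X_t).$$
The last term lies between $n\log m$ and $n\log m+H(\lfloor(K+L)/m\rfloor)$. Since $\mathbb E|\lfloor(K_i+L_i)/m\rfloor|=\mathbb E|L_i|/m\to0$, we get $h_t=n\log A-D(t)+o(1)$. Now apply (1).

*Converse.* Given any $P$, let $\ell=A+2r$ and let $\mu$ be the law of $U_0=U+r\mathbf1$. With $L$ as above, $|L|\le|W_t|/r$. Hence $h_t=n\log\ell-D(t)+o(1)$, and
$$\tilde R(P)\le nR_0+g_n(\lambda)+o(1)\quad\text{uniformly in }P.\tag{4}$$

To pass to $R$, let $B$ be the indicator of $U\notin[r,A-r]^n$, and let $P_b$ be $P$ conditioned on $B=b$. A value of $B$ with probability zero is omitted. Working under the law conditioned on $\mathcal V$,
$$R(P)\le H(B)+I(X;Y|B)\le\log\big(e^{R(P_0)}+e^{R(P_1)}\big).$$
The rate $R(P_0)$ obeys the bound (4), so it suffices to prove $e^{R(P_1)}=o(A^n)$.

The variables $X$ and $Y$ remain independent given $U$, so $R(P_1)\le h(X)-h(X|U)$. Given $U$, each coordinate of $X$ is a unit Gaussian conditioned on an event of probability at least $0.47$. Its density is below $1$, so $h(X|U)\ge0$.

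Under $P_1$, choose as a function of $U$ one of the $2n$ facets of the cube within distance $r$ of $U$. Given this facet, the distance from $X$ to it has mean at most $r+2$. The exponential law maximizes entropy for a given mean, so $e^{h(X)}\le2ne(r+2)A^{n-1}=o(A^n)$. ∎

## IV. Secret Key Rates of Pulse Trains

In this section and the next, $n=1$ and $\lambda=1$, so that $G=D(\frac12)-2D(1)$. The pulse train of spacing $a$ is the periodic source with $\ell=a$ and $\mu$ a point mass.

**Theorem 1.** *For equal jitters, the pulse train of spacing $a$ has gain $\mathcal D(y)-2\mathcal D(y^2)$, where $y=e^{-2\pi^2/a^2}$ and*
$$\mathcal D(y)=\sum_{k\ge1}\frac{2(-1)^{k-1}y^{k(k+1)/2}-y^k}{k(1-y^k)}.$$
*For $a=4$ the gain exceeds $0.1507$ nat.*

*Proof.* Put $q=e^{-2\pi^2t/a^2}$ and $\theta=2\pi x/a$. Poisson summation and Jacobi's triple product give
$$\rho_t(x)=\sum_{k\in\mathbb Z}q^{k^2}e^{ik\theta}=\prod_{m\ge1}(1-q^{2m})\,\big|1+q^{2m-1}e^{i\theta}\big|^2 .$$
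Expanding the logarithm of each factor and summing over $m$,
$$\log\rho_t(x)=\sum_{k\ge1}\frac{2(-1)^{k-1}q^k\cos k\theta-q^{2k}}{k(1-q^{2k})}.$$
Since $\langle\rho_t\cos k\theta\rangle=q^{k^2}$, we obtain $D(t)=\mathcal D(q^2)$. This proves the formula.

For $a=4$ we have $y=0.291213$ to six decimals. The terms of the two series, rounded likewise, are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\mathcal D(y)$ | 0.410861 | −0.073316 | −0.008024 | −0.001813 | −0.000420 | −0.000102 |
| $\mathcal D(y^2)$ | 0.092663 | −0.004236 | −0.000203 | −0.000013 | −0.000001 | −0.000000 |

All later terms are negative. In the first row their total magnitude is below $1.01\,y^7/(7(1-y))<4\cdot10^{-5}$. Thus $\mathcal D(y)>0.32714$ and $\mathcal D(y^2)<0.088215$. ∎

This gain is more than $0.217$ bit per pair, the equivalent of $1.3$ dB of SNR. Gaussian pulses of variance $\tau$ replace $D(t)$ by $D(t+\tau)$, so the gain varies continuously with the pulse width.

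For the uniform source, hard decisions only lose information. The next result shows that a pulsed source with hard decisions exceeds even the unquantized rate $R_0$.

**Proposition 2.** *Assume equal jitters. Divide the frame into $N$ bins of width $a=4.5$, and let $U$ be uniform on the bin centers. For all large $N$, the bin numbers $\hat X,\hat Y$ satisfy $I(\hat X;\hat Y)\ge R_0+0.033$.*

*Proof.* The bin errors $E_i=\lfloor Z_i/a+\frac12\rfloor$ are independent of $U$ and of each other. We have $v=\mathbb P(\mathcal V)=1-\mathcal O(1/N)$. Each value of $\hat X$ has probability at most $1/(Nv)$, so
$$I(\hat X;\hat Y)\ge H(\hat X)-H(\hat X-\hat Y)\ge\log(Nv)-H(E_1-E_2)/v.$$
Here $Q(2.25)\approx0.0122245$ and $Q(6.75)<10^{-11}$. The difference $E_1-E_2$ takes the values $0,\pm1,\pm2$ with probabilities $0.951999$, $0.023851$, $0.000149$, to six decimals. The remaining values contribute less than $10^{-8}$ to its entropy. Hence $H(E_1-E_2)<0.2278$. On the other hand, $R_0=\log N-\log(\sqrt{4\pi e}/4.5)<\log N-0.2614$. ∎

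## V. Maximal Secrecy Rate over All Sources

### A. An upper bound on the gain

The bound following (3) allows a gain of half a bit. To improve it, we use that in one dimension the logarithmic decay rate of $J$ cannot increase with $t$. Ledoux, Nair, and Wang [10] proved this on the line. We verify it on the circle, where we need it.

**Lemma 2** (after [10])**.** *For $n=1$ and every periodic source, $J'(t)^2\le J(t)J''(t)$.*

*Proof.* Write $w_k=\partial_x^k\log\rho_t$, $Ef=\langle\rho_tf\rangle$, and $\delta f=\partial_xf+w_1f$. Integration by parts gives $E\,\delta f=0$. The heat equation gives
$$\partial_t\log\rho_t=\tfrac12(w_2+w_1^2),\qquad \tfrac{d}{dt}Ef=E\big[\partial_tf+\tfrac12\partial_x^2f\big].$$
Starting from $J=Ew_1^2=-Ew_2$, we find
$$J'=-E[w_2^2+\delta w_3]=-Ew_2^2,\qquad J''=E\big[w_3^2-2w_2^3-2\delta(w_2w_3)\big]=E[w_3^2-2w_2^3].$$
Let $F=w_3+2w_1w_2+\frac13w_1^3$. Direct expansion shows that
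$$w_1F=-w_2^2+\delta\big(w_1w_2+\tfrac13w_1^3\big),$$
$$F^2=w_3^2-2w_2^3-\tfrac1{45}w_1^6+\delta\big(2w_1w_2^2+\tfrac23w_1^3w_2+\tfrac2{15}w_1^5\big).$$
Thus $E[w_1F]=J'$ and $EF^2\le J''$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Theorem 2.** *For one frame and equal jitters, as $A\to\infty$,*
$$C_1(A)=\log\frac A{\sqrt{4\pi e}}+g_1(1)+o(1),\qquad 0.1507<g_1(1)\le\frac e{16}.$$

*Proof.* By Proposition 1 and Theorem 1, only the upper bound remains. The uniform periodic source has $G=0$. For any other source, $J>0$ and $J'<0$, and (2) gives
$$G=\tfrac12\int_{1/2}^1J(t)\,dt-\tfrac12\int_1^\infty J(t)\,dt .$$
Choose $b,\kappa>0$ so that $be^{-\kappa t}=J(t)$ at $t=\frac12$ and $t=1$. By Lemma 2, $\log J$ is convex. Hence $J(t)\le be^{-\kappa t}$ on $[\frac12,1]$, and $J(t)\ge be^{-\kappa t}$ for all other $t>0$. It follows that
$$G\le\frac b{2\kappa}\big(e^{-\kappa/2}-2e^{-\kappa}\big).\tag{5}$$

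Suppose $\kappa\ge2$. At $t=1/\kappa\le\frac12$, the bound (2) gives $b/e\le J(1/\kappa)\le\kappa$. Since $x-2x^2\le\frac18$ for all $x$, (5) yields $G\le e/16$.

Suppose $\kappa<2$. Then $be^{-\kappa/2}=J(\frac12)\le2$, so $G\le\max\{0,(1-2e^{-\kappa/2})/\kappa\}$. The fraction increases on $]0,2]$, because $(\kappa+2)e^{-\kappa/2}>1$ there. Thus $G\le\frac12-\frac1e<\frac e{16}$. ∎

### B. Optimal sources are discrete

The next result holds at every SNR, with the frame edges taken fully into account.

**Theorem 3.** *For one frame, equal jitters, and every $A>0$, the supremum $C_1(A)$ is attained. Every maximizing law has finite support.*

*Proof.* On the square $[0,A]^2$, the density $p(x,y)$ of $(X,Y)$ is proportional to $\int\phi_1(x-u)\phi_1(y-u)P(du)$. It is bounded between positive constants and depends continuously on $P$ in the weak topology. By compactness, a maximizer $P$ exists.

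Let $R=R(P)$, let $p(x)$ be the common marginal density, and put $\imath(x,y)=\log\frac{p(x,y)}{p(x)p(y)}$. The derivative of the rate in the direction of a point mass at $u$ is a positive multiple of
$$\Phi(u)=\iint_{[0,A]^2}\phi_1(x-u)\phi_1(y-u)\,\big(\imath(x,y)-R\big)\,dx\,dy .$$
So $\Phi\le0$ on $[0,A]$. Since $\int\Phi\,dP=0$, the function $\Phi$ vanishes on the support of $P$. Suppose that this support is infinite. As $\Phi$ is entire, it vanishes identically.

Substitute $x=z+v$ and $y=z-v$. Then $\Phi$ is a constant times the convolution of $e^{-z^2}$ with the continuous function
$$\Psi(z)=\int_{|v|\le\min(z,A-z)}e^{-v^2}\big(\imath(z+v,z-v)-R\big)\,dv,$$
which is supported on $[0,A]$. Taking Fourier transforms gives $\Psi=0$.

We have $p(x,y)=e^{-v^2}f(z)$, where $f(z)=c\int e^{-(z-u)^2}P(du)$ and $c>0$. Both $f$ and the marginal $p$ extend to entire functions that are positive on $\mathbb R$. For $0<z<A/2$, the equation $\Psi(z)=0$ reads
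$$\sqrt\pi\,\operatorname{erf}(z)\,\big(\log f(z)-R\big)=\int_{-z}^zv^2e^{-v^2}dv+2\int_0^{2z}e^{-(x-z)^2}\log p(x)\,dx.\tag{6}$$

Let $z_0$ be a complex zero of $f$. Continue (6) along a polygonal path from $0$ to $z_0$ on which $f(z)p(2z)\ne0$ before the endpoint. The right side stays bounded, because a logarithmic singularity is integrable. But $|\log f(z)|\to\infty$, so $\operatorname{erf}(z_0)=0$. The same argument for the reflected maximizer gives $\operatorname{erf}(A-z_0)=0$.

Only finitely many points satisfy both equations. Indeed, erf is odd, and $1-\operatorname{erf}(z)\sim e^{-z^2}/(\sqrt\pi z)$ uniformly in $\operatorname{Re}z\ge0$. Along an unbounded sequence of common zeros we would therefore have
$$|e^{-z^2}|\sim\sqrt\pi\,|z|\sim|e^{-(A-z)^2}| .$$
Taking the quotient of the outer terms forces $\operatorname{Re}z\to A/2$. Then $|e^{-z^2}|=e^{|z|^2-\mathcal O(1)}$, a contradiction.

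Thus $e^{z^2}f(z)=c\int e^{2zu-u^2}P(du)$ is of exponential type and has finitely many zeros. By Hadamard's theorem it equals $e^{bz}$ times a polynomial. The number $b$ is real, as the function is real on $\mathbb R$. The function is bounded on the imaginary axis, so the polynomial is constant. Hence $P$ is a point mass, which contradicts the assumption of infinite support. ∎

## VI. Detectors with Unequal Jitter

When $\lambda$ is large, the pulses can be far apart on Alice's time scale and close together on Bob's. Alice then recovers $U$ almost exactly, while Bob's observation stays almost uniform. We show that a periodic train balances these two effects with the optimal exponent.

**Theorem 4.** *For one frame, as $\lambda\to\infty$, the optimal long-frame gain is*
$$g_1(\lambda)=\tfrac12\log\big(1+\lambda^{-2}\big)-\exp\Big(-\big(\tfrac{\pi}{\sqrt2}+o(1)\big)\lambda\Big).$$
*The pulse train of spacing $a=(4\sqrt2\,\pi\lambda)^{1/2}$ attains this exponent.*

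*Proof.* This value of $a$ satisfies $a^2/8=4\pi^2T/a^2=\pi\lambda/\sqrt2$.

*Achievability.* For the train,
$$D(T)\le\langle(\rho_T-1)^2\rangle=2\sum_{k\ge1}e^{-4\pi^2k^2T/a^2}.$$
Rounding to the nearest pulse gives $M(1)\le4\,\mathbb E[W_1^2;|W_1|\ge a/2]=\mathcal O(ae^{-a^2/8})$. Apply the upper bound in (3).

*Converse.* We show that a small $M(s)$ forces long gaps in the source, and that long gaps force a large $D(T)$. Fix $\eta\in\,]0,\frac12[$ and let $\lambda$ be large. Let $\mu$ be any periodic source. Let $\nu$ be the periodic extension of $\ell\mu$ to $\mathbb R$, so that $\rho_t=\nu*\phi_t$.

Put $\hat u(x)=x+s(\log\rho_s)'(x)$ and $\mathcal E(u)=\mathbb E(\hat u(u+W_s)-u)^2$. Then $\mathcal E$ is periodic and $\int\mathcal E\,d\mu=M(s)$. Le Cam's two-point argument gives
$$\mathcal E(u)+\mathcal E(u')\ge\frac{(u-u')^2}2\int\min\{\phi_s(x-u),\phi_s(x-u')\}\,dx=(u-u')^2\,Q\Big(\frac{|u-u'|}{2\sqrt s}\Big).$$
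Let $\tau=\frac12Q(a/(2\sqrt s))$ and $\mathcal G=\{u\in\mathbb R:\mathcal E(u)<\tau\}$. Markov's inequality gives $\mu(\mathcal G^c)\le M(s)/\tau$.

No two points of $\mathcal G$ are at a distance in $[1,a]$. So $\mathcal G$ splits into clusters of diameter at most $1$ that are at least $a$ apart. Put $b=(1-\eta)a/2$, and let $\Omega$ be the set of points farther than $b$ from $\mathcal G$. It occupies at least a fraction $1-(2b+1)/a\ge\eta/2$ of each period.

We detect $\Omega$ with a band-limited function of the kind studied by Logan [15]. Choose a smooth, real, even function $\hat\psi$ supported on $|\xi|\le(1+\eta)\pi/2$ with $\int(\hat\psi')^2<\int\hat\psi^2$. This is possible because the lowest Dirichlet eigenvalue of that interval is $(1+\eta)^{-2}$. Let $\psi$ be its inverse Fourier transform.

By Plancherel's theorem, $f_0(x)=(1-x^2)\psi(x)^2$ has a positive integral, which we normalize to $1$. The function $f(x)=f_0(x/b)/b$ is nonpositive for $|x|\ge b$. Its Fourier transform is supported on $|\xi|\le\omega=(1+\eta)\pi/b$.

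Define $k$ by $\hat k(\xi)=\hat f(\xi)e^{T\xi^2/2}$. Then $f=k*\phi_T$ and $\nu*f-1=(\rho_T-1)*k$. The $L^1$ norm of a function is at most a constant times the Sobolev $H^1$ norm of its Fourier transform. Applying this to $bk(bx)$ gives
$$\|k\|_1\le C_\eta(1+T/b^2)\,e^{T\omega^2/2}\le C'_\eta\,\lambda\, e^{T\omega^2/2}.$$

On $\Omega$ we have $(\nu1_{\mathcal G})*f\le0$, and therefore
$$1\le|\nu*f-1|+(\nu1_{\mathcal G^c})*|f|.$$
Averaging over a period and using Pinsker's inequality $\langle|\rho_T-1|\rangle\le\sqrt{2D(T)}$, we obtain
$$\frac\eta2\le C'_\eta\,\lambda\, e^{T\omega^2/2}\sqrt{2D(T)}+\|f_0\|_1\frac{M(s)}\tau .$$
One of the two terms is at least $\eta/4$. By (3),
$$\Lambda(\mu)\ge c_\eta\lambda^{-2}\min\{e^{-T\omega^2},\tau\},$$
where $c_\eta>0$ depends only on $\eta$. Finally, $T\omega^2=\big(\frac{1+\eta}{1-\eta}\big)^2\pi\lambda/\sqrt2$ and $-\log\tau\sim\pi\lambda/\sqrt2$. Let $\lambda\to\infty$ and then $\eta\to0$. ∎

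For physical jitters $\sigma_1\ll\sigma_2$, this spacing is about $4.2\sqrt{\sigma_1\sigma_2}$.

## VII. Joint Shaping of Several Frames

We return to equal jitters and let the source correlate the emission times of $n$ pairs. This is an idealized benchmark, in which no photon of the block is lost.

**Theorem 5.** *For equal jitters, the optimal long-frame gain of a block of $n$ frames is*
$$g_n(1)=\frac n2\log2-\sqrt{\frac n\pi}+\mathcal O(1),$$
*where the $\mathcal O(1)$ term is bounded by an absolute constant.*

*Proof.* Let $\chi=|Z_1|^2$, with density $f$, distribution function $F$, and median $m_n$. Put $\Delta_n=\frac12\mathbb E|\chi-m_n|>0$. The chi-square density satisfies $(2rf(r))'=(n-r)f(r)$. Integrating this identity gives
$$\Delta_n=2m_nf(m_n),\qquad \tfrac12\mathbb E|\chi-n|=2nf(n).$$
Stirling's formula and the bound $|m_n-n|\le1$ [16] then give $\Delta_n=\sqrt{n/\pi}+\mathcal O(1)$. It remains to show that the infimum of $\Lambda(\mu)$ is $\Delta_n+\mathcal O(1)$.

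*Achievability.* Choose $v>0$ so that $\Theta=\log(v\phi_1(Z_1))$ equals $(m_n-\chi)/2$. Let $\mu$ be uniform on $K$ independent uniform points of a torus of volume $\ell^n=vK$. Keeping only the emitted point in the sum that defines $\rho_{1/2}$ gives
$$D(\tfrac12)\ge\mathbb E\log\big(v\phi_{1/2}(W_{1/2})\big)=\mathbb E\Theta+\tfrac n2\log2 .$$
The other $K-1$ points contribute at most $1$ to the mean of $\rho_1(U+Z_1)$. By Jensen's inequality, the average of $D(1)$ over the random points is at most
$$\mathbb E\log\Big(1+v\sum_{k\in\mathbb Z^n}\phi_1(Z_1-\ell k)\Big)\le\mathbb E\log(1+e^\Theta)+v\sum_{k\ne0}\phi_2(\ell k).$$
The last sum vanishes as $K\to\infty$. Since $\Theta-2\log(1+e^\Theta)\ge-|\Theta|-2\log2$, we conclude that $\inf\Lambda\le\Delta_n+2\log2$.

*Converse.* Let $U\sim\mu$ be any periodic source. Put $W=(Z_1+Z_2)/2$ and $W'=Z_1-W$. These are independent $\mathcal N(0,\frac12I_n)$ vectors. Let
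$$S=(U+W)\bmod\ell,\qquad \hat W=\mathbb E[W|S]=-\tfrac12\nabla\log\rho_{1/2}(S),$$
and define
$$j=\log\phi_1(Z_1),\qquad\alpha=\log\frac{\phi_1(Z_1)}{\rho_1(U+Z_1)},\qquad\beta=\log\frac{\phi_{1/2}(W)}{\rho_{1/2}(S)}.$$
The definition of $\Lambda$ gives $\Lambda=\mathbb E[j+\beta-2\alpha]$.

We have $\mathbb Ee^{\alpha-j}=\langle1\rangle=1$. Since $\rho_{1/2}*\phi_{1/2}=\rho_1$, also
$$\mathbb Ee^{\alpha-\beta}=\iiint\phi_{1/2}(z-w)\,\rho_{1/2}(u+w)\,\frac{\phi_1(z)}{\rho_1(u+z)}\,dw\,dz\,\mu(du)=1.$$
Hence $\mathbb Ee^{\alpha-\min(j,\beta)}\le2$, and Jensen's inequality gives $\mathbb E\alpha\le\mathbb E\min(j,\beta)+\log2$. With $\varepsilon=\operatorname{sgn}(m_n-\chi)$, it follows that
$$\Lambda+2\log2\ \ge\ \mathbb E|j-\beta|\ \ge\ \mathbb E[(j-\beta)\varepsilon]\ =\ \Delta_n-\mathbb E[\beta\varepsilon].\tag{7}$$

We bound $\mathbb E[\beta\varepsilon]$ by integration by parts, as in Stein's method. Put
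$$\zeta(r)=\frac{\min\{F(r),1-F(r)\}}{2rf(r)},\qquad V(z)=\zeta(|z|^2)\,z.$$
The density of $\log\chi$ is log-concave. So $F/(rf)$ increases and $(1-F)/(rf)$ decreases, which gives $0\le\zeta\le\zeta(m_n)=1/(2\Delta_n)$.

The field $V$ is locally Lipschitz. For $r=|z|^2\neq m_n$,
$$\operatorname{div}V-z\cdot V=\frac{(2rf\zeta)'}{f}=\operatorname{sgn}(m_n-r).$$
With $U$ and $Z_2$ fixed, the gradient of $\beta$ in $Z_1$ is $-(W-\hat W)$. Gaussian integration by parts therefore yields
$$\mathbb E[\beta\varepsilon]=\mathbb E\big[\zeta(\chi)\,Z_1\cdot(W-\hat W)\big]\le\frac{\mathbb E|Z_1\cdot(W-\hat W)|}{2\Delta_n}.\tag{8}$$

Write $d=|W-\hat W|^2$ and $M=M(\frac12)=\mathbb Ed\le n/2$. Then
$$Z_1\cdot(W-\hat W)=\tfrac12\big(d+\mathbb E[d|S]\big)+\tfrac12\big(|W|^2-\mathbb E[\,|W|^2\,|S]\big)+W'\cdot(W-\hat W).$$
The first term is nonnegative with mean $M$. The other two have second moments at most $n/8$ and $M/2$. The numerator in (8) is thus at most $M+\sqrt n$. By (3), $M\le2\Lambda$. Substituting in (7),
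$$\Lambda\ge\Delta_n-2\log2-\frac\Lambda{\Delta_n}-\frac{\sqrt n}{2\Delta_n}.$$
Either $\Lambda\ge\Delta_n$, or $\Lambda/\Delta_n<1$ and the right side is $\Delta_n-\mathcal O(1)$. ∎

The gain per pair thus tends to half a bit, about twice the limit for a single frame. The proof of Theorem 2 does not extend to blocks because log-convexity of Fisher information fails in every dimension $n\ge2$, as shown by Zou, Fan, Gao, and Wang [17].

## VIII. Conclusions

In the Gaussian jitter model with equal detectors, the uniform source is never optimal, and every optimal single-frame source is a finite set of pulses. In long frames, the best gain lies between $0.217$ and $0.246$ bit per pair, and pulses spaced by $4\sigma$ reach the lower value. For very unequal detectors and for long blocks, we obtained matching asymptotic bounds.

We have not determined $g_1(1)$ exactly. We conjecture that a periodic train attains it, so that $g_1(1)=\max_y[\mathcal D(y)-2\mathcal D(y^2)]\approx0.151$. Our rates assume an eavesdropper without correlated observations. Photon loss, dark counts, and attacks on the quantum channel lie outside the model.
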